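# Sharp worst-case bounds for uniform pricing with concave network externalities and regular valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much profit a peer-to-peer sharing platform can lose by posting one price instead of running the optimal mechanism. There are $n$ users with i.i.d. private valuations, the service value is any nondecreasing concave function of the number of participants, and a posted price is evaluated at its most profitable equilibrium. Li, Courcoubetis, Duan and Weber proved that the ratio of the two profits tends to one for uniformly distributed valuations and three particular service values.

For zero admission cost, we find the worst-case ratio over all $\lambda$-regular valuations, including the leading constant of its excess over one. The ratio is $1+(A(\lambda)+o(1))n^{-1/2}$ for $\lambda<2/3$ and $1+(B(\lambda)+o(1))n^{-(1-\lambda)/\lambda}$ for $2/3\le\lambda<1$, with explicit $A$ and $B$. Over all regular valuations it equals $4$ for every $n\ge2$. For arbitrary admission cost and $\lambda<1$, we find the exact order of the worst-case loss, measured against the zero-cost profit. The transition then moves from $\lambda=2/3$ to $\lambda=1/2$.

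## 1 Introduction

A user who joins a sharing platform makes it more valuable to the other members. The profit-maximizing mechanism exploits this by collecting everyone's valuation and adapting the size of the network to the reports. A single membership fee is much easier to operate, but it cannot adapt. We ask how large the resulting loss can be.

The closest work is by Li, Courcoubetis, Duan and Weber [11], whose model we use. Their main result (Theorems 3 and 5 and Corollary 6) is that uniform pricing is asymptotically optimal. It is proved, without a rate, for valuations uniform on $[0,1]$ and the service values $1-\rho^m$, $\log m$ and $m$. Courcoubetis and Weber [3] earlier studied fixed fees for welfare maximization in large peer-to-peer systems. Meisner and Pillath [13] characterize the optimal mechanism for more general network effects and bounded valuations. They show that it becomes a posted price in the large-market limit if positive network effects converge. Haghpanah et al. [5] give an auction earning a quarter of the optimal revenue under submodular externalities. Without externalities, related guarantees are known for limited supply: see Yan [16] for a loss of order $k^{-1/2}$ with $k$ units, Giannakopoulos, Poças and Zhu [4] for one item and $\lambda$-regular buyers, and Jin and Li [10] for large heterogeneous markets. We know of no earlier sharp worst-case rate in the model of [11].

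The parameter $\lambda\le1$ limits the weight of the upper tail. The uniform distribution has $\lambda=-1$, monotone hazard rate is $\lambda=0$, and regularity is $\lambda=1$. Our contributions, all for i.i.d. valuations and nondecreasing concave service values, are as follows.

- At zero cost and for every $\lambda<1$, we find the rate and the leading constant of the worst-case loss of uniform pricing (Theorem 2). For $\lambda<2/3$ the worst service value is one that saturates. From $\lambda=2/3$ on it is Metcalfe's law. For $\lambda=1$ the worst-case ratio stays at $4$.
- At zero cost and for every $\lambda<1$ and $n\ge2$, we find the largest price of information (Proposition 3). The constant $27/8$ of [11] is the case $\lambda=-1$.
- With arbitrary cost, we measure the loss against the zero-cost profit. It vanishes for every fixed regular distribution with $\theta(1-F(\theta))\to0$, and we find its worst-case order for every $\lambda<1$ (Theorem 4).
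- In the three models of [11], we show that the profit ratio is $1+O(1/n)$ (Proposition 5).

## 2 System Model

The users form the set $N=\{1,\dots,n\}$, where $n\ge2$. If the platform admits $S\subseteq N$, a user $i\in S$ who pays $p_i$ has payoff $\theta_i\phi(|S|)-p_i$. Excluded users have payoff zero. The valuations $\theta_i\ge0$ are private and i.i.d. with a known distribution $F$. Each admitted user costs the platform $c\ge0$.

### 2.1 Concave Service Value Model

We call $\phi$ *admissible* if it is nonnegative, nondecreasing, concave and not identically zero on $\{1,\dots,n\}$. We set $\phi(0)=0$. The three service values of [11] are admissible.

Let $f$ be the piecewise linear function with $f\big(\frac{m-1}{n-1}\big)=\phi(m)$ for $1\le m\le n$, continued as a constant beyond $1$. It is nonnegative, nondecreasing and concave, so
$$\phi(m)\le f(m/n),\qquad f(q\xi)\ge f(q)\min\{\xi,1\}\quad(q,\xi\ge0).\tag{1}$$

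### 2.2 $\lambda$-Regular Valuation Model

Write $\theta_i=v(U_i)$, where $v$ is nonincreasing and the $U_i$ are independent and uniform on $(0,1)$. The *revenue curve* [1] is $R(q)=qv(q)$, with $R(0)=0$. For $\lambda\le1$ and $q>0$ put
$$w(q)=w_\lambda(q)=\frac{q^{-\lambda}-1}{\lambda}.$$
At $\lambda=0$, all formulas are read as limits.

We call $F$ *$\lambda$-regular* if $R(0+)=0$ and $v=h\circ w_\lambda$ for a continuous, nondecreasing, concave function $h\ge0$ that is not identically zero. The first condition is automatic for $\lambda<1$. For smooth $F$, the second says that $\lambda\theta-(1-F(\theta))/F'(\theta)$ is nondecreasing. This notion comes from [2, 15]. *Regular* means $1$-regular.

If $\lambda\le\mu\le1$, then $w_\lambda$ is an increasing concave function of $w_\mu$, so $\lambda$-regularity implies $\mu$-regularity. For regular $F$, the curve $R(q)=qh(1/q-1)$ is concave. Its derivative $g$, taken from the right at kinks, is the virtual valuation.

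The generalized Pareto distribution $F_\lambda$ is given by $v=w$, and its revenue curve is $R_\lambda(q)=qw(q)$. Thus $F_{-1}$ is uniform and $F_0$ is exponential. For $\lambda<1$ and $0\le s\le1$ define
$$q_s=\Big(1-\frac{\lambda}{1+s}\Big)^{1/\lambda}\in(0,1).$$
This is the point where $qR_\lambda'(q)/R_\lambda(q)=-s$, and it increases with $s$. In particular, $q_0$ maximizes $R_\lambda(q)$, and $q_1$ maximizes $qR_\lambda(q)$ with value $q_1^2/(2-\lambda)$.

## 3 Optimal Pricing for Concave Service Values

We first describe the profits for any $c\ge0$ and then compare them at $c=0$.

### 3.1 Pricing under Complete Information

A platform that observes the valuations charges each member his full utility. Its profit is $\Pi=\max_S\big(\phi(|S|)\sum_{i\in S}\theta_i-c|S|\big)$. At $c=0$ it admits everybody, so $E\Pi=n\phi(n)E\theta_1$.

### 3.2 Pricing under Incomplete Information

#### 3.2.1 Differentiated Pricing Scheme

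Let $\Pi_D(c)$ be the largest expected profit of a Bayesian incentive compatible and interim individually rational mechanism. The following is Myerson's characterization [14] in this setting; compare [11, Proposition 2].

**Proposition 1.** *For regular $F$,*
$$\Pi_D(c)=E\max_{S\subseteq N}\Big(\phi(|S|)\sum_{i\in S}g(U_i)-c|S|\Big).\tag{2}$$
*This profit does not decrease if $R$ is replaced by a pointwise larger regular revenue curve.*

Appendix A contains the proof.

#### 3.2.2 Uniform Pricing Scheme as Approximation

If each other user subscribes with probability $q$, a subscriber expects the service value
$$\psi(q)=E\,\phi\big(1+\mathrm{Bin}(n-1,q)\big)=E\,f\Big(\frac{\mathrm{Bin}(n-1,q)}{n-1}\Big)\ge qf(1).\tag{3}$$
At the price $v(q)\psi(q)$, it is therefore an equilibrium for the users with $U_i\le q$ to subscribe. The best uniform price earns
$$\Pi_U(c)=n\max_{0\le q\le1}\big(R(q)\psi(q)-cq\big).\tag{4}$$
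Asymmetric equilibria earn no more. If $q>0$ is the largest subscription probability in an equilibrium at a price $P>c$, then $P\le v(q)\psi(q)$ and the profit is at most $nq(P-c)$.

As in [11], the platform selects the equilibrium. That paper approximates $\psi(q)$ by $\phi(nq)$. We keep the exact expectation, because the difference matters at our precision.

Define the worst-case ratio
$$\Gamma_n(\lambda)=\sup\Big\{\frac{\Pi_D(0)}{\Pi_U(0)}:\ F\text{ is }\lambda\text{-regular},\ \phi\text{ is admissible}\Big\}.$$
Let $\Phi$ be the standard normal distribution function, and let $I(s)=\Phi'(\Phi^{-1}(s))$ with $I(0)=0$. Put
$$A(\lambda)=\max_{0\le s\le1/2}I(s)\sqrt{\frac1{q_s}-1},\qquad
B(\lambda)=\frac{2-\lambda}{q_1^2}\int_{q_1}^1\Big(\frac{1-\lambda}{2x-(2-\lambda)x^{1-\lambda}}\Big)^{\frac{1-\lambda}{\lambda}}dx .$$

**Theorem 2.** *Fix $\lambda\le1$.*

*(i) If $\lambda<2/3$, then as $n\to\infty$,*
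$$\Gamma_n(\lambda)=1+\frac{A(\lambda)+o(1)}{\sqrt n}.$$
*This expansion is attained by $F_\lambda$ and $\phi(m)=\min\{m-1,k\}$ for a suitable $k=k(n)$.*

*(ii) If $2/3\le\lambda<1$, then as $n\to\infty$,*
$$\Gamma_n(\lambda)=1+\frac{B(\lambda)+o(1)}{n^{(1-\lambda)/\lambda}}.$$
*This expansion is attained by $F_\lambda$ and $\phi(m)=m-1$.*

*(iii) $\Gamma_n(1)=4$ for every $n\ge2$.*

Appendix B contains the proof. Numerically, $A(-1)\approx0.329$, $A(0)\approx0.395$ and $B(2/3)\approx2.98$. So at zero cost and with a monotone hazard rate, one price loses at most about $0.395/\sqrt n$ of the optimal profit in a large market, whatever the admissible $\phi$.

The two regimes have different causes. In (i), the number of subscribers fluctuates around the point where the service saturates, and a posted price cannot correct this. In (ii), with probability of order $n^{1-1/\lambda}$ one user has a valuation of order $n$. The optimal mechanism then enlarges the network and charges him for it.

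Regularity cannot be dropped from (iii). Let $\phi(m)=(m-1)/(n-1)$, and let $\theta_i$ be $1$ with probability $\varepsilon$ and $0$ otherwise. A uniform price earns at most $n\varepsilon^2$. The platform can instead admit everybody when someone reports $1$, and charge $1$ to a user who is alone in doing so. This is truthful and earns $n\varepsilon(1-\varepsilon)^{n-1}$.

#### 3.2.3 Price of Information

The price of information of [11] is the limit of $\mathrm{PoI}_n=E\Pi/\Pi_U$. We can bound it for each $n$.

**Proposition 3.** *Let $c=0$, $\lambda<1$ and $n\ge2$. For $\lambda$-regular $F$ and admissible $\phi$,*
$$\mathrm{PoI}_n\le\frac{2-\lambda}{(1-\lambda)\,q_1^2},$$
*with equality for $F_\lambda$ and $\phi(m)=m-1$.*

Appendix C contains the proof. The bound is $27/8$ at $\lambda=-1$ and $2e$ at $\lambda=0$.

## 4 Pricing Extension to Positive Costs

When $c>0$, uniform pricing may earn nothing while the optimal mechanism still profits from favourable samples. We therefore measure the loss against the zero-cost profit:
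$$L_n(F)=\sup_{\phi\text{ admissible},\ c\ge0}\frac{\Pi_D(c)-\Pi_U(c)}{\Pi_U(0)}.$$

**Theorem 4.** *(i) For every fixed regular $F$, $L_n(F)\to0$. If $F$ also has bounded support, then $L_n(F)=O(n^{-1/2})$.*

*(ii) For fixed $\lambda<1$, the supremum of $L_n(F)$ over $\lambda$-regular $F$ is $\Theta(\varepsilon_n)$, where*
$$\varepsilon_n=\begin{cases}n^{-1/2}&\text{if }\lambda<1/2,\\ \sqrt{(\log n)/n}&\text{if }\lambda=1/2,\\ n^{\lambda-1}&\text{if }1/2<\lambda<1.\end{cases}$$

Appendix D contains the proof. By (i), uniform pricing is asymptotically optimal for a fixed regular $F$ whenever $\Pi_U(c)/\Pi_U(0)$ stays bounded away from zero. This covers the three models of [11]. Those models have smooth service values and bounded valuations, and they converge faster.

**Proposition 5.** *Let $F$ be uniform on $[0,1]$, and fix $c\in[0,1)$ and $\rho\in(0,1)$. If $\phi(m)$ is $1-\rho^m$, $\log m$ or $m$, then $\Pi_D(c)/\Pi_U(c)=1+O(1/n)$.*

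Appendix E contains the proof.

## 5 Conclusion

For concave network externalities and i.i.d. $\lambda$-regular valuations, the worst-case loss of uniform pricing is governed by $\lambda$. At zero cost it has order $n^{-1/2}$ up to $\lambda=2/3$, decays more slowly beyond that point, and does not decay at $\lambda=1$. With arbitrary costs we have found the order of the loss for $\lambda<1$, but not its constant. That constant, and the corresponding bounds for two-sided markets, are left open.

## A Proof of Proposition 1

Let $y_i(u)$ be the expected service value that user $i$ receives when $U_i=u$. By Myerson's lemma [14], the incentive and participation constraints force $y_i$ to be nonincreasing and bound his expected payment by $\int_0^1g(u)y_i(u)\,du$. For nonincreasing $y_i$, this payment is attainable. Hence (2) is an upper bound.

Now choose $S$ to attain the maximum in (2), breaking ties in a fixed order. The maximum is convex in $g(U_i)$, and the service value received by $i$ is a subgradient. So $y_i$ is nonincreasing and (2) is attained.

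Since $g$ is nonincreasing and $R(q)=\int_0^qg$, every real $t$ satisfies
$$E(g(U_1)+t)^+=\max_{0\le q\le1}\big(R(q)+tq\big).\tag{5}$$
Raising $R$ therefore raises these expectations. As a function of one $g(U_i)$, the maximum in (2) is a constant plus a nonnegative combination of terms $(g(U_i)+t)^+$. Changing the users' distributions one at a time proves the last claim. ∎

## B Proof of Theorem 2

Here $c=0$. The letter $C$ denotes constants that may depend on $\lambda$, but not on $n$, $F$ or $\phi$. Write $g_i=g(U_i)$ and $Y_t=\frac1n\sum_i(g_i+t)^+$. For any set $S$, with $x=|S|/n$, and any real $t$,
$$\frac1n\sum_{i\in S}g_i\le Y_t-tx.\tag{6}$$
By (5), $EY_t-tx=R(x)$ when $t=-g(x)$.

Let $\Delta$ be the uniform distance between the empirical and true distribution functions of the $U_i$. By [12], $P(\Delta>y)\le2e^{-2ny^2}$. For a function $k$ with total variation $\mathrm{TV}(k)$, integration by parts gives
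$$\Big|\frac1n\sum_ik(U_i)-Ek(U_1)\Big|\le \mathrm{TV}(k)\,\Delta .\tag{7}$$
In particular, $t\mapsto Y_t-EY_t$ is $\Delta$-Lipschitz.

Let $q^*$ maximize $R(q)f(q)$ on $[0,1]$. After rescaling $v$ and $\phi$ we may assume $R(q^*)=f(q^*)=1$. We then call the instance *normalized*. For $\lambda<1$ define
$$T_s(\xi)=\xi\big(1+(1+s)w(\xi)\big)=1-s(\xi-1)-(1+s)D(\xi),$$
where $D(\xi)=1-\xi-\xi w(\xi)$. Since $D'=-(1-\lambda)w$, the function $D$ is convex with $D(1)=D'(1)=0$. Also $T_s(\xi)=R_\lambda(q_s\xi)/R_\lambda(q_s)$, and for $\xi>0$ we have $T_s(\xi)\ge0$ exactly when $\xi\le1/q_s$.

Four lemmas prepare the proof.

**Lemma 6.** *In a normalized regular instance there is $s\in[0,1]$ such that*
$$f(q^*\xi)\le1+s(\xi-1),\qquad R(q^*\xi)\le1-s(\xi-1)\tag{8}$$
*wherever the left sides are defined. If $F$ is $\lambda$-regular with $\lambda<1$, then also $R(q^*\xi)\le T_s(\xi)$ and $q^*\ge q_s\ge q_0$.*

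*Proof.* If $q^*<1$, optimality gives $f'_-+R'_-\ge0\ge f'_++R'_+$ at $q^*$. Hence some $r$ lies in both $[f'_+,f'_-]$ and $[-R'_-,-R'_+]$. If $q^*=1$, take $r=f'_-(1)\ge-R'_-(1)$. In both cases concavity gives (8) with $s=rq^*$. Monotonicity of $f$ gives $s\ge0$, and $f(0)\ge0$ gives $s\le1$.

For the second claim, put $\tilde v(q)=T_s(q/q^*)/q$. This is an affine function of $w(q)$, because $w(q/q^*)=(q^*)^\lambda(w(q)-w(q^*))$. So $v-\tilde v$ is a concave function of $w(q)$. It vanishes at $q^*$, and by (8) it is at most $O((q-q^*)^2)$ nearby. It is therefore nonpositive everywhere. Finally, $0\le R(1)\le T_s(1/q^*)$ gives $q^*\ge q_s$. ∎

Keep $r=s/q^*$. By (5) and (8), $EY_r=1+s$. Define
$$X_i=(g_i+r)^+,\qquad Z=Y_r-EY_r,\qquad W=\frac1n\max_S\phi(|S|)\sum_{i\in S}g_i ,$$
so that $\Pi_D=nEW$. We always choose a maximizing set with $\sum_{i\in S}g_i\ge0$, using the empty set if the maximum is zero.

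**Lemma 7.** *Suppose (8) holds. For the maximizing set $S$, put $\xi=|S|/(nq^*)$ and $\tau=s(\xi-1)$. Then*
$$W-1-Z\le\tau Z-\tau^2\le\min\{Z^2/4,\ |Z|/q^*\}.$$

*Proof.* By (1) and (8), $\phi(|S|)\le1+\tau$. By (6) with $t=r$, $\frac1n\sum_{i\in S}g_i\le1+Z-\tau$. Multiply these bounds and use $|\tau|\le1/q^*$. ∎

For $0<\lambda<1$, Lemma 6 and $g\le v$ give
$$R(q)\le Cq^{1-\lambda},\qquad P(X_1>y)\le Cy^{-1/\lambda}.\tag{9}$$
The next lemma is the classical principle that a large deviation of a heavy-tailed sum comes from one term [8]. We include a proof because our laws vary with $n$.

**Lemma 8.** *Fix $1<\alpha<2$ and $K$. For each $n$, let $X_1,\dots,X_n\ge0$ be i.i.d. with $P(X_1>y)\le Ky^{-\alpha}$ for all $y>0$. Let $Z$ be their centred average. With constants depending on $\alpha$ and $K$:*

*(a) $P(|Z|>z)\le Cn^{1-\alpha}z^{-\alpha}$ for all $z>0$.*

*(b) $E(Z^-)^2=o(n^{1-\alpha})$.*

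*(c) If $n^\alpha P(X_1>nz)\to\kappa z^{-\alpha}$ for all $z>0$, then $n^{\alpha-1}P(Z>z)\to\kappa z^{-\alpha}$ for all $z>0$.*

*Proof.* For a level $\ell>0$, write $Z=Z'+Z''$, where $Z'$ and $Z''$ are the centred averages of $\min\{X_i,\ell\}$ and $(X_i-\ell)^+$. The tail bound gives
$$E(Z')^2\le C\ell^{2-\alpha}/n,\qquad E|Z''|\le C\ell^{1-\alpha},\qquad Z''\ge-C\ell^{1-\alpha}.$$
For (a), take $\ell=nz$ and apply the inequalities of Chebyshev and Markov. For (b), take $\ell=n^{1/\alpha}$. This gives $E(Z^-)^2\le Cn^{2/\alpha-2}$, and $2/\alpha-2<1-\alpha$.

For (c), take $\ell=\eta n$ with $0<\eta<z$. If no $X_i$ exceeds $\ell$, then $Z\le Z'$, so this case contributes at most $C\eta^{2-\alpha}n^{1-\alpha}z^{-2}$ to $P(Z>z)$. By inclusion–exclusion, the other case contributes
$$nP(X_1>\eta n,\ Z>z)+O(n^{2-2\alpha})$$
for fixed $\eta$. The variable $Z-X_1/n$ is independent of $X_1$ and tends to zero in probability. Conditioning on it and using bounded convergence gives $n^\alpha P(X_1>\eta n,Z>z)\to\kappa z^{-\alpha}$. Now let $\eta\to0$. ∎

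The last lemma shows that a large valuation is most useful to the platform under Metcalfe's law. For $z\ge0$ let
$$G(z)=\max_{1\le\xi\le1/q_1}\xi\big(T_1(\xi)+z\big)-1-z .$$
Since $\xi T_1(\xi)\le1-(\xi-1)^2$, we have $0\le G(z)\le z^2/4$.

**Lemma 9.** *Let $1/2<\lambda<1$ and $\alpha=1/\lambda$, and put*
$$\kappa_s=q_s^{1-\alpha}\big((1+s)(\alpha-1)\big)^\alpha=\Big(\frac{(\alpha-1)(1+s)^\alpha}{(1+s-\lambda)^{\alpha-1}}\Big)^\alpha .$$

*(a) For $0\le a\le s\le1$, $1\le\xi\le1/q_s$ and $z\ge0$, reading $0/0$ as $0$,*
$$\big(1+a(\xi-1)\big)\big(T_s(\xi)+z\big)-1-z\le\frac as\,G(z).$$

*(b) $\kappa_s$ is nondecreasing and convex in $s\in[0,1]$.*

*(c) $\kappa_1\int_0^\infty G'(z)z^{-\alpha}dz=B(\lambda)<\infty$.*

*Proof.* (a) The left side is affine in $a$ and nonpositive at $a=0$, so it suffices to treat $a=s>0$. Put $\xi'=1+s(\xi-1)$. Convexity gives $2D(\xi')\le2sD(\xi)\le(1+s)D(\xi)$, so $T_1(\xi')\ge T_s(\xi)\ge0$. Hence $\xi'\le1/q_1$, and the left side is at most $\xi'(T_1(\xi')+z)-1-z\le G(z)$.

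(b) The expression inside the outer parentheses has logarithmic derivative $s/((1+s)(1+s-\lambda))\ge0$. It is convex in $s$ because $x^\alpha/y^{\alpha-1}$ is jointly convex for $x,y>0$. Raising it to the power $\alpha$ preserves both properties.

(c) Let $\zeta(\xi)=-(\xi T_1(\xi))'$. Then $\zeta(1)=0$ and $\zeta'=-2T_1'-\xi T_1''>0$ on $[1,1/q_1]$. The derivative $G'(z)$ is the maximizing $\xi$ minus one, which is the length of $\{\xi\in[1,1/q_1]:\zeta(\xi)<z\}$. By Fubini's theorem,
$$\int_0^\infty G'(z)z^{-\alpha}dz=\frac1{\alpha-1}\int_1^{1/q_1}\zeta(\xi)^{1-\alpha}d\xi .$$
This is finite because $\alpha<2$. To obtain $B(\lambda)$, substitute $\xi=x/q_1$ and use
$$\zeta(x/q_1)=\frac{2x-(2-\lambda)x^{1-\lambda}}{\lambda R_\lambda(q_1)},\qquad\kappa_1=\Big(\frac{\alpha-1}{R_\lambda(q_1)}\Big)^\alpha,\qquad R_\lambda(q_1)=\frac{q_1}{2-\lambda}.\qquad∎$$

We now turn to the theorem. For the upper bounds in (i) and (ii), take an arbitrary sequence of normalized instances with $n\to\infty$. We may pass to subsequences along which bounded parameters converge.

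### Part (i)

We begin with a local expansion. Suppose $q^*\to\bar q\in(0,1)$, and let $z$ stay bounded. Put
$$\sigma^2=\frac{1-q^*}{(n-1)q^*},\qquad q=q^*(1+z\sigma),\qquad\Xi=\frac{\mathrm{Bin}(n-1,q)}{(n-1)q^*}.$$
The variables $(\Xi-1)/\sigma$ have bounded second moments. With $\mathcal N$ standard normal, the central limit theorem therefore gives
$$E\min\{\Xi,1\}=1-\sigma E(\mathcal N-z)^++o(\sigma).\tag{10}$$
If $\bar q=q_b$ with $0\le b\le1/2$, it follows that
$$\frac{R_\lambda(q)}{R_\lambda(q^*)}E\min\{\Xi,1\}=1-\sigma\big(bz+E(\mathcal N-z)^+\big)+o(\sigma).\tag{11}$$
The infimum of $bz+E(\mathcal N-z)^+$ over real $z$ is $I(b)$. It is attained at $z=-\Phi^{-1}(b)\ge0$ if $b>0$, and approached as $z\to\infty$ if $b=0$.

*Upper bound.* Choose $\mu$ with $\max\{\lambda,1/2\}<\mu<2/3$. Since $F$ is $\mu$-regular and $EZ=0$, Lemma 7, (9) and Lemma 8(a) give
$$\Pi_D/n\le1+O(n^{1-1/\mu})=1+o(n^{-1/2}).$$
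By (1) and (4), $\Pi_U/n\ge R(q)E\min\{\Xi,1\}$. Let $q^*\to\bar q\in[q_0,1]$. There are three cases.

- If $\bar q=1$, take $z=0$. Then $\Pi_U/n\ge1-\sigma=1-o(n^{-1/2})$.
- If $q_{1/2}\le\bar q<1$, take $z=0$. By (10), $\limsup\sqrt n(1-\Pi_U/n)\le I(1/2)\sqrt{1/\bar q-1}\le A(\lambda)$.
- If $\bar q=q_b$ with $b<1/2$, fix any $z\ge0$. The ratio $R/R_\lambda=h(w)/w$ is nondecreasing in $q$, because $h$ is concave and $h(0)\ge0$. Hence $R(q)\ge R_\lambda(q)/R_\lambda(q^*)$. Apply (11) and take the infimum over $z\ge0$. This gives $\limsup\sqrt n(1-\Pi_U/n)\le I(b)\sqrt{1/q_b-1}\le A(\lambda)$.

In every case, $\Pi_D/\Pi_U\le1+(A(\lambda)+o(1))/\sqrt n$.

*Lower bound.* Let $b\in(0,1/2]$ attain the maximum defining $A(\lambda)$. Take $k=\lfloor(n-1)q_b\rfloor$ and $\phi(m)=\min\{m-1,k\}/k$. Take $F_\lambda$, scaled so that $R(q_b)=1$.

In (2), choose the $k+1$ users with the smallest $U_i$. Let $U'$ be the next smallest quantile. Given $U'$, the quantiles of these users are uniform on $(0,U')$, so $\Pi_D\ge(k+1)Ev(U')$. Now $U'$ has mean $q_b+O(1/n)$ and variance $O(1/n)$. Since $v$ is nonnegative and smooth near $q_b$,
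$$v(u)\ge v(q_b)+v'(q_b)(u-q_b)-C(u-q_b)^2\qquad(0<u\le1).$$
Hence $\Pi_D/n\ge1-O(1/n)$.

For $\Pi_U$, use the local notation with $q_b$ in place of $q^*$, and write $q=q_b\xi$. Since $f(x)=\min\{x/q_b,1\}+O(1/n)$ uniformly,
$$\Pi_U/n=\max_\xi T_b(\xi)E\min\{\Xi,1\}+O(1/n).$$
By Jensen's inequality, the expression being maximized is at most $T_b(\xi)\min\{\xi,1\}\le1-b|\xi-1|$. At $\xi=1$ it is at least $1-\sigma$. So the maximizer has the form $1+z\sigma$ with $|z|\le1/b$, and (11) gives
$$\Pi_U/n\le1-\sigma I(b)+o(\sigma)=1-\frac{A(\lambda)+o(1)}{\sqrt n}.\qquad∎$$

### Part (ii)

Put $\alpha=1/\lambda\in(1,3/2]$ and $\delta=n^{-1/3}$. Both bounds use the error term
$$\mathcal E=\min\big\{Z^2/4,\ C(\delta+\Delta)(1+|Z|)\big\}.$$
We claim that
$$E\mathcal E=o(n^{1-\alpha}).\tag{12}$$
Fix $\eta>0$ and apply Lemma 8(a). The event $|Z|\le\eta$ contributes at most $C\eta^{2-\alpha}n^{1-\alpha}$. The event $\{|Z|>\eta,\ \Delta\le\delta\}$ contributes $O(\delta n^{1-\alpha})$ for fixed $\eta$. The event $\Delta>\delta$ has probability at most $2e^{-2n^{1/3}}$, and $E|Z|^{(1+\alpha)/2}$ is bounded, so its contribution is negligible by Hölder's inequality. Letting $\eta\to0$ proves (12).

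*Upper bound.* Define
$$a=\frac{f(q^*(1+\delta))-1}{\delta}\in[0,s].$$
Concavity and monotonicity of $f$ give
$$f(q^*\xi)\ge1-(1-\xi)^++a\min\{(\xi-1)^+,\delta\}\qquad(\xi\ge0),\tag{13}$$
$$f(q^*\xi)\le1+a(\xi-1)+\delta\qquad(\xi\ge1).\tag{14}$$
Use $q=q^*$ in (4), with $\sigma$ and $\Xi$ as in part (i). We have $E(1-\Xi)^+=E(\Xi-1)^+\le\sigma/2$ and $E(\Xi-1-\delta)^+\le\sigma^2/\delta$. Since $q^*\ge q_0$, (13) yields
$$\frac{\Pi_U}{n}\ge1-(1-a)\frac{\sqrt{1/q_0-1}}{2\sqrt n}-o(n^{-1/2}).\tag{15}$$

To bound $\Pi_D$, replace $R(x)$ by $T_s(x/q^*)$. By Lemma 6 and its proof, this is a larger $\lambda$-regular revenue curve, and it still satisfies (8). By Proposition 1, $\Pi_D$ does not decrease. For the new curve,
$$X_i=\frac{(1+s)(1-\lambda)}{q^*}\,w(U_i/q^*)^+,\qquad P(X_1>y)=q^*\Big(1+\frac{q^*y}{(1+s)(\alpha-1)}\Big)^{-\alpha}.$$
Along a subsequence where $s$ and $q^*$ converge, Lemma 8(c) applies with
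$$\kappa=\lim\,(q^*)^{1-\alpha}\big((1+s)(\alpha-1)\big)^\alpha\le\lim\kappa_s .$$
Now $EG(Z^+)=\int_0^\infty G'(z)P(Z>z)\,dz$. Lemmas 8(a) and 9(c) justify dominated convergence, so
$$n^{\alpha-1}EG(Z^+)\to\frac{\kappa}{\kappa_1}B(\lambda).\tag{16}$$

Let $S$ and $\xi$ be as in Lemma 7. If $\xi\le1$ or $Z\le0$, that lemma gives $W-1-Z\le(Z^-)^2/4$. Otherwise apply (6) with $t=-g(q^*\xi)$, which lies in $[r,C]$. By (7),
$$\frac1n\sum_{i\in S}g_i\le T_s(\xi)+Z+C\Delta .$$
Multiplying by (14) and using Lemma 9(a), we get
$$W-1-Z\le\frac asG(Z)+C(\delta+\Delta)(1+Z).$$
We also have $W-1-Z\le Z^2/4$. So in all cases,
$$W-1-Z\le\frac asG(Z^+)+\frac{(Z^-)^2}{4}+\mathcal E .$$
Take expectations and use (12), (16) and Lemma 8(b):
$$\frac{\Pi_D}{n}\le1+\Big(\frac as\cdot\frac{\kappa_s}{\kappa_1}B(\lambda)+o(1)\Big)n^{1-\alpha}.\tag{17}$$
If $\lambda>2/3$, then $n^{-1/2}=o(n^{1-\alpha})$. Since $a\le s$ and $\kappa_s\le\kappa_1$, (15) and (17) prove the upper bound.

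If $\lambda=2/3$, the two effects have the same order and must be added. Here $\kappa_0/\kappa_1=2^{-3/4}<0.6$, so Lemma 9(b) gives $\kappa_s/\kappa_1\le0.6+0.4s$. The function $6x-4x^{1/3}$ is convex, vanishes at $q_1=(2/3)^{3/2}$ and equals $2$ at $1$. Bounding it by its chord gives
$$B:=B(2/3)=\frac92\int_{q_1}^1\frac{dx}{\sqrt{6x-4x^{1/3}}}\ge\frac92\sqrt2\,(1-q_1)>2.8 .$$
Also $\frac12\sqrt{1/q_0-1}=\frac12\sqrt{\sqrt{27}-1}<1.03<0.4B$. Therefore (15) and (17) give
$$\sqrt n\Big(\frac{\Pi_D}{\Pi_U}-1\Big)\le B\Big(\frac as(0.6+0.4s)+0.4(1-a)\Big)+o(1)=B\Big(0.6\,\frac as+0.4\Big)+o(1),$$
which is at most $B+o(1)$.

*Lower bound.* Take $F_\lambda$ and $\phi(m)=m-1$, and normalize. Then $q^*=q_1$, $s=1$, $f(x)=\psi(x)=x/q_1$ on $[0,1]$, and $R(x)=T_1(x/q_1)$. In particular $\Pi_U=n$.

For $1\le\xi\le1/q_1$, let $S_\xi=\{i:U_i\le q_1\xi\}$ and $W_\xi=\frac1n\phi(|S_\xi|)\sum_{i\in S_\xi}g_i$. The function $g(u)\mathbf 1\{u\le q_1\xi\}-(g(u)+r)^+$ equals $-r$ on $(0,q_1]$ and has total variation at most $C$. So (7) gives, uniformly in $\xi$,
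$$\frac1n\sum_{i\in S_\xi}g_i=T_1(\xi)+Z+O(\Delta),\qquad\phi(|S_\xi|)=\xi+O(\Delta+1/n).$$
For $Z>0$, maximizing over $\xi$ shows that $W-W_1\ge G(Z)-C(\delta+\Delta)(1+Z)$. Also $W-W_1\ge0$ and $G(Z^+)\le Z^2/4$. Hence always
$$W-W_1\ge G(Z^+)-\mathcal E .$$
Finally, $EW_1=R(q_1)\psi(q_1)=1$. By (12), and by (16) with $\kappa=\kappa_1$,
$$\Pi_D/\Pi_U\ge1+(B(\lambda)-o(1))n^{1-\alpha}.\qquad∎$$

### Part (iii)

The upper bound is a halving argument of the kind used in [5, 7]. Let $R_{\max}=\max R$. By (2) and (5), $\Pi_D\le nf(1)Eg_1^+=nf(1)R_{\max}$. Since $R$ is concave and nonnegative, $R(1/2)\ge R_{\max}/2$. With (3), this gives
$$\Pi_U(0)\ge nf(1)R_{\max}/4.\tag{18}$$

For the lower bound, take $F_\lambda$ with $\lambda<1$ and $\phi(m)=(m-1)/(n-1)$. In (2), choose $S=N$ if some $U_i\le\varepsilon$, and $S=\emptyset$ otherwise. Since $Eg_1=R_\lambda(1)=0$, this shows that $\Pi_D\ge nR_\lambda(\varepsilon)(1-\varepsilon)^{n-1}$. As $\lambda\uparrow1$, we have $R_\lambda(\varepsilon)\to1-\varepsilon$ and $\Pi_U=nq_1^2/(2-\lambda)\to n/4$. Thus $\Gamma_n(1)\ge4(1-\varepsilon)^n$ for every $\varepsilon\in(0,1)$. ∎

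## C Proof of Proposition 3

We have $Ew(U_1)=1/(1-\lambda)$ and $w(q_1)=1/(2-\lambda)$. Since $h$ is concave and $h(0)\ge0$,
$$E\theta_1\le h\Big(\frac1{1-\lambda}\Big)\le\frac{2-\lambda}{1-\lambda}\,h\Big(\frac1{2-\lambda}\Big)=\frac{2-\lambda}{1-\lambda}\,v(q_1).$$
By (3) and (4), $\Pi_U\ge n\phi(n)q_1^2v(q_1)$. These inequalities give the bound. All of them are equalities for $F_\lambda$ and $\phi(m)=m-1$. ∎

## D Proof of Theorem 4

*Upper bounds.* Normalize as in Appendix B, rescaling $c$ accordingly. Then $1\ge R(1/2)f(1/2)\ge R_{\max}f(1)/4$, so both $R_{\max}$ and $f(1)$ lie in $[1,4]$. By (18), $\Pi_U(0)\ge n/4$. Put
$$J(q)=R(q)f(q)-cq,\qquad\Omega=\int_0^\infty\Big|\frac1n\#\{i:X_i>y\}-P(X_1>y)\Big|\,dy .$$
For $t\le r$ we have $(g_i+t)^+=(X_i-(r-t))^+$, and so $Y_t-EY_t\le\Omega$.

Consider a nonempty set $S$ in (2), and let $x=|S|/n$.

- If $x<q^*$, then $-g(x)\le r$ by concavity and (8). Using (6) with $t=-g(x)$, the value of $S$ is at most $n(J(x)+4\Omega)$.
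- If $x\ge q^*$, put $\tau=r(x-q^*)$. By (8), $1-\tau\ge0$ and $f(x)\le1+\tau$. Using (6) with $t=r$, the value of $S$ is at most $n\big(f(x)(1-\tau+\Omega)-cx\big)\le n(J(q^*)+4\Omega)$.

The empty set has value $nJ(0)=0$. Hence $\Pi_D(c)\le n(\max J+4E\Omega)$.

By (1) and the variance of the binomial distribution, $f(q)-\psi(q)\le f(q)\min\{1,((n-1)q)^{-1/2}\}$. Evaluating (4) at a maximizer of $J$ gives
$$\frac{\Pi_D(c)-\Pi_U(c)}{\Pi_U(0)}\le16\,E\Omega+16\sup_qR(q)\min\Big\{1,\frac1{\sqrt{(n-1)q}}\Big\}.\tag{19}$$
Bounding the integrand of $\Omega$ by its first or second moment gives
$$E\Omega\le\int_0^\infty\min\Big\{2P(X_1>y),\sqrt{P(X_1>y)/n}\Big\}\,dy.\tag{20}$$

For (i), fix $F$. Before rescaling, $R(q^*)\ge R_{\max}/4$. Since $R(0+)=0$, both $r\le1/q^*$ and the factor that rescales $R$ are bounded in terms of $F$ alone. So $X_1$ is dominated by one integrable variable for all $n$ and $\phi$, and (20) tends to zero uniformly by dominated convergence. The last term of (19) tends to zero because $R(0+)=0$. If $F$ has bounded support, then $X_1$ is bounded and $R(q)=O(q)$, so both terms are $O(n^{-1/2})$.

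For (ii), the classes are nested, so we may assume $\lambda>0$. By (9), the last term of (19) is $O(n^{-1/2}+n^{\lambda-1})$. Splitting (20) at $y=n^\lambda$ gives
$$E\Omega\le Cn^{-1/2}\Big(1+\int_1^{n^\lambda}y^{-1/(2\lambda)}dy\Big)+Cn^{\lambda-1}=O(\varepsilon_n).$$

*Lower bound in (ii).* Take $F_\lambda$, $\phi(m)=(m-1)/(n-1)$ and $c=R_\lambda(q_0)=\max R_\lambda$, without normalizing. Then $\psi(q)=q$, so $\Pi_U(c)=0$ and $\Pi_U(0)=\Theta(n)$.

Let $M=\#\{i:U_i\le q_0\}$ and $H=\sum_ig_i^+=\sum_{i:U_i\le q_0}g_i$, so that $EH=nc$. In (2), the set $\{i:U_i\le q_0\}$ has value at least $\frac Mn(H-nc)-\frac Hn$. Choosing the better of this set and the empty set gives
$$\Pi_D(c)\ge E\Big[\frac Mn(H-nc)^+\Big]-c\ge\frac{q_0}2E|H-EH|-c .$$
The second step uses Harris's inequality [6]: two coordinatewise nonincreasing functions of independent variables are nonnegatively correlated.

The Marcinkiewicz–Zygmund inequality [9] states that independent centred variables $V_i$ satisfy $E|\sum V_i|\ge c_0E(\sum V_i^2)^{1/2}$ for an absolute constant $c_0>0$. Apply it to $V_i=g_i^+-c$. Put $\ell=n^{\max\{1,2\lambda\}}$ and $Q=\sum_i\min\{V_i^2,\ell\}$.

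Here $g=(1-\lambda)w-1$. So $V_1$ has finite positive variance if $\lambda<1/2$, and $P(V_1>y)=\Theta(y^{-1/\lambda})$ as $y\to\infty$ if $\lambda\ge1/2$. In each case $EQ=\Theta(n^2\varepsilon_n^2)$ and $\operatorname{var}Q\le\ell\,EQ=O((EQ)^2)$. By Cauchy–Schwarz,
$$P(Q\ge EQ/2)\ge\frac{(EQ)^2}{4EQ^2},$$
which is bounded away from zero. Thus $E|H-EH|$ is at least a constant multiple of $n\varepsilon_n$. Since $n\varepsilon_n\to\infty$, the lower bound follows. ∎

## E Proof of Proposition 5

Here $R(x)=x(1-x)$ and $g(x)=1-2x$. Divide $\phi$ and $c$ by $\phi(n)$, and call the new cost $c_n$. In place of the linear interpolation, use $f(x)=\phi(1+(n-1)x)$, with $\phi$ given by its formula at real arguments. Relations (1) and (3) remain true.

Let $J(x)=R(x)f(x)-c_nx$. In the three models, $J$ converges to
$$x(1-x)-cx,\qquad x(1-x),\qquad x^2(1-x),$$
respectively. The convergence is uniform on $[0,1]$, and both $J$ and $f$ converge in $C^2$ on compact subsets of $(0,1]$. Each limit of $J$ has a unique maximizer, which is interior, with a positive value and a negative second derivative. So for large $n$, the maximizer $\hat q$ of $J$ stays away from $0$ and $1$, the value $J(\hat q)$ stays away from $0$, and for all $x\in[0,1]$,
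$$J(x)\le J(\hat q)-\gamma(x-\hat q)^2,\qquad f(x)\ge f(\hat q)+f'(\hat q)(x-\hat q)-C(x-\hat q)^2 .$$
Here $\gamma>0$ and $C$ do not depend on $n$. The second inequality and (3) give $\Pi_U/n\ge J(\hat q)-O(1/n)$.

Let $e(x)=Y_{2x-1}-EY_{2x-1}$. Then $e(0)=0$, and $e$ is $2\Delta$-Lipschitz by (7). Concavity gives $|f(x)-f(\hat q)|\le|x-\hat q|/\hat q$. By (6), the maximum in (2), divided by $n$, is at most
$$\max_x\big(J(x)+f(x)e(x)\big)\le J(\hat q)+f(\hat q)e(\hat q)+\max_x\big(C\Delta|x-\hat q|-\gamma(x-\hat q)^2\big).$$
The last maximum is $O(\Delta^2)$. Since $Ee(\hat q)=0$ and $E\Delta^2=O(1/n)$, we obtain $\Pi_D/n\le J(\hat q)+O(1/n)$. Together with $\Pi_D\ge\Pi_U$, this proves the proposition. ∎
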